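\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hI}{\hat{\mathcal{I}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CE}{\mathrm{CE}_1}
\begin{document}

\title[Willingness-to-Pay for Insurance under Maxmin Expected Utility]{The Willingness-to-Pay for Insurance under Maxmin Expected Utility:\\ Reversals and a Sharp Lower Bound}
\author{Claude}
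\date{Autonomous unpublished manuscript}

\keywords{Optimal Insurance, Ambiguity, Maxmin Expected Utility, Willingness-to-Pay, R\'enyi Divergence, Wasserstein Distance.}

\begin{abstract}
We study the willingness-to-pay for optimal insurance against a bounded loss, when the buyer maximizes maxmin expected utility and her priors form a ball around the insurer's belief. Birghila, Boonen and Ghossoub observed numerically that it increases with the radius of a R\'enyi ball. We prove this for all smooth concave utility functions, and we show how far it extends. It fails for every sum of two or more R\'enyi generators of distinct orders at least one. For Wasserstein balls under the no-sabotage condition, there is a counterexample for every strictly concave utility. For a smooth $\varphi$-divergence with $\varphi'$ concave, monotonicity holds in all markets if and only if the elasticity of $\varphi'$ is nonincreasing on $(1,\infty)$. When the insurer is risk-neutral, we give an exact criterion for all smooth divergences. For all of these balls, the willingness-to-pay gross of the premium can fall at most by the ratio of the buyer's extreme marginal utilities. For every utility function, this factor is approached by the Kullback--Leibler divergence plus a small multiple of the $\chi^2$-divergence.
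\end{abstract}

\maketitle

%=====================================================================
\section{Introduction}

How much a decision maker (DM) will pay for insurance is among the oldest questions in the economics of risk. Pratt \cite{Pratt} shows that a more risk-averse DM pays more for full insurance. Optimal contracts, however, usually leave part of the loss with the DM, as Arrow's \cite{Arrow} deductible does. Comparative statics for partial insurance are more delicate, because both the insured and the uninsured positions are risky. Ross \cite{Ross} shows that a more risk-averse DM may pay less for a partial reduction of risk, and Diamond and Stiglitz \cite{DS} and Jewitt \cite{Jewitt} identify risk reductions for which this cannot happen.

\subsection*{Ambiguity and the Value of Insurance}
The same difficulty arises with ambiguity. Birghila, Boonen and Ghossoub \cite{BBG} study optimal insurance for a DM who has the Maxmin Expected Utility (MEU) preferences of Gilboa and Schmeidler \cite{GS}, and who faces a possibly risk-averse insurer with belief $Q$. In their numerical examples, the DM's priors form a Wasserstein or a R\'enyi ball of radius $\delta$ around $Q$. They measure the willingness-to-pay by the sure amount $\CE(\delta)$ that compensates the DM for going without the best contract available at the premium $\Pi_0$. In an example with a R\'enyi ball of order $3$ and power utilities, they find that $\CE$ increases with $\delta$ \cite[Example 5.3]{BBG}, and they conclude their paper with this finding.

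With full insurance the finding is immediate, since only the uninsured position is exposed to ambiguity. With partial insurance, a larger ball hurts both positions, and the two are evaluated under different worst-case priors. We ask for which ambiguity sets the finding is a theorem, and how badly it can fail for the others. We are not aware of an earlier answer to either question.

\subsection*{This Paper's Contribution}
We consider a loss in $[0,M]$ and strictly increasing, concave, continuously differentiable utility functions. The ambiguity sets are balls for a smooth $\varphi$-divergence, with or without the no-sabotage condition, and balls for the Wasserstein distance of order one, with that condition.

First, we bound the possible fall. Let $K(\delta):=\Pi_0+\CE(\delta)$ be the willingness-to-pay gross of the premium, and let $u$ and $W_0$ be the DM's utility function and initial wealth. Theorem~\ref{thmBound} shows that
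\begin{equation}\label{eqMain}
K(\delta')\ \geq\ \frac{u'(W_0+\CE(\delta))}{u'(W_0-\Pi_0-M)}\,K(\delta),\qquad 0\leq\delta<\delta'.
\end{equation}
Hence more ambiguity can lower the willingness-to-pay only if the DM's marginal utility varies. The factor cannot be improved for any $u$, $W_0$ and $M$. It is approached, for small premiums, by three-point losses and the divergences $\mathrm{KL}+\varepsilon\chi^2$ (Theorem~\ref{thmSharp}). If $u'$ is unbounded, then large losses allow the willingness-to-pay to fall by an arbitrarily large factor.

Second, we prove the finding of \cite{BBG} for R\'enyi balls of every positive order, every loss distribution and every pair of utility functions (Theorem~\ref{thmMono}). In particular, the Kullback--Leibler (KL) and $\chi^2$ divergences each give monotonicity, although their combinations produce the worst possible failure of it.

Third, we characterize the divergences for which the finding holds in all markets. It is necessary that the elasticity $h\varphi''(h)/\varphi'(h)$ be nonincreasing on $(1,\infty)$. If it is not, then every DM with unbounded marginal utility can be offered insurance that she buys at one small radius and declines at a larger one (Theorem~\ref{thmNec}). The condition is also sufficient when $\varphi'$ is concave. Among positive combinations of R\'enyi generators of orders at least one, it admits only those with a single order (Corollary~\ref{corChar}). For a risk-neutral insurer, Theorem~\ref{thmExact} gives a necessary and sufficient condition without concavity of $\varphi'$.

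Lastly, the finding does not carry over to the other family of balls used in \cite{BBG}. For every strictly concave $u$, a small Wasserstein ball can push the willingness-to-pay below its level without ambiguity (Proposition~\ref{propW}). This never happens for a divergence ball.

\subsection*{Other Related Literature}
Comparative statics of insurance under ambiguity have mostly been studied in the smooth ambiguity model. Alary et al.\ \cite{AGT} give conditions under which ambiguity aversion raises the incentive to insure. Gollier \cite{Gollier} shows that it can reduce optimal coverage, and Chi et al.\ \cite{CPW} find that greater ambiguity has an indeterminate effect on demand. For Wasserstein-type balls, Boonen and Jiang \cite{BJ} and Jiang et al.\ \cite{JZZ} derive optimal indemnities when the DM minimizes a risk measure. Concavity of $\varphi'$ is the ambiguity prudence that Ayg\"un et al.\ \cite{ALS} identify for divergence preferences, and we borrow their term.

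Our proofs use several known ideas. The form of the worst-case density on a divergence ball is standard (e.g., Breuer and Csisz\'ar \cite{BC}). Comparing two preferences along an indifference curve of one of them goes back to \cite{DS}. We combine this device with an envelope argument as in Milgrom and Segal \cite{MS}, and with single-crossing inequalities of the kind studied by Athey \cite{Athey}.

Section~\ref{secSetup} describes the model. Section~\ref{secGeneral} proves the lower bound and the monotonicity results for a general insurer. Section~\ref{secNeutral} turns to a risk-neutral insurer and proves the converse results. Section~\ref{secExamples} constructs the two main examples, and Section~\ref{secConclusion} concludes. The preliminary lemmas are proved in Appendix~\ref{appA}.

%=====================================================================
\section{Setup and Preliminaries}\label{secSetup}

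\subsection{Preferences and Indemnity Functions}
The loss $X$ takes values in $[0,M]$. We identify states with losses, so that priors are Borel probability measures on $[0,M]$. The DM has utility function $u$ and initial wealth $W_0$. The insurer has utility function $v$, initial wealth $W_0^{\mathrm{Ins}}$ and belief $Q$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $u,v:\R\to\R$ are strictly increasing, concave and continuously differentiable.
\end{assumption}

A power utility is covered by linear extension, provided that all wealth levels involved are bounded away from zero.

Let $\cI$ be the set of indemnities $Y=I(X)$ with $I$ Borel and $0\leq I(x)\leq x$. Let $\hI\subset\cI$ consist of those that satisfy the \emph{no-sabotage condition}: both $I(x)$ and $x-I(x)$ are nondecreasing. Fix $\cF\in\{\cI,\hI\}$, a premium $\Pi_0>0$ and a loading $\rho\geq0$. An indemnity $Y\in\cF$ is \emph{feasible} if
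\[
\E_Q\big[v(W_0^{\mathrm{Ins}}-(1+\rho)Y+\Pi_0)\big]\geq v(W_0^{\mathrm{Ins}}).
\]
For a risk-neutral insurer, this reads $(1+\rho)\E_Q[Y]\leq\Pi_0$. A \emph{market} is a choice of all the data in this subsection.

\subsection{Ambiguity Sets}
A \emph{generator} is a twice continuously differentiable function $\varphi$ on $(0,\infty)$ with $\varphi''>0$ and $\varphi(1)=\varphi'(1)=0$. We set $\varphi(0):=\varphi(0+)$, which may be infinite. The \emph{$\varphi$-ball} of radius $\delta\geq0$ is
\[
\mathcal{C}_\delta:=\big\{P\ll Q:\ \E_Q[\varphi(dP/dQ)]\leq\delta\big\}.
\]
We write $\psi$ for the inverse of $\varphi'$, extended by $\psi(y):=0$ for $y\leq\varphi'(0+)$. It is continuous and nondecreasing on $(-\infty,\varphi'(\infty))$, and $\psi(0)=1$.

The \emph{R\'enyi generator} $\varphi_\alpha$ of order $\alpha>0$ is given by
\[
\varphi_\alpha'(h)=\frac{h^{\alpha-1}-1}{\alpha-1}\quad(\alpha\neq1),\qquad \varphi_1'(h)=\log h.
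\]
The R\'enyi divergence of order $\alpha$ is a strictly increasing function of $\E_Q[\varphi_\alpha(dP/dQ)]$. R\'enyi balls are therefore $\varphi_\alpha$-balls, up to an increasing change of radius. The orders $1$ and $2$ give the KL divergence and half the $\chi^2$-divergence.

\begin{definition}
A generator is \emph{prudent} if $\varphi'$ is concave. It has \emph{decreasing elasticity} if $h\varphi''(h)/\varphi'(h)$ is nonincreasing on $(1,\infty)$.
\end{definition}

Decreasing elasticity says that $t\mapsto\log\varphi'(e^t)$ is concave on $(0,\infty)$. Equivalently, its inverse
\begin{equation}\label{eqPsi}
\Psi(s):=\log\psi(e^s),\qquad s<\log\varphi'(\infty),
\end{equation}
is convex.

The \emph{Wasserstein ball} of radius $\delta$ consists of the priors on $[0,M]$ with
\[
\int_0^M\big|P(X>x)-Q(X>x)\big|\,dx\leq\delta.
\]
Whenever $\mathcal{C}_\delta$ is a Wasserstein ball, we take $\cF=\hI$.

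\subsection{The Willingness-to-Pay}
Put
\[
\ell(x):=-u(W_0-x),\qquad \cE_\delta(f):=\sup_{P\in\mathcal{C}_\delta}\E_P[f].
\]
The function $\ell$ is convex, and $\ell'$ is continuous and positive. For $Y\in\cI$, let $c_Y(\delta)$ be the solution $c$ of
\begin{equation}\label{eqc}
\cE_\delta\big(\ell(X-c)\big)=\cE_\delta\big(\ell(X-Y+\Pi_0)\big).
\end{equation}
The left side is continuous and strictly decreasing in $c$. Hence the solution exists, is unique, and satisfies $0\leq\Pi_0+c_Y(\delta)\leq\sup Y$. For a $\varphi$-ball, $\sup Y$ may be replaced by the $Q$-essential supremum. The \emph{willingness-to-pay} of \cite{BBG} and its gross version are
\[
\CE(\delta):=\sup\{c_Y(\delta):Y\text{ feasible}\},\qquad K(\delta):=\Pi_0+\CE(\delta).
\]
Thus the maxmin utility of $W_0-X+\CE(\delta)$ equals the optimal value of the insurance problem. The DM strictly prefers to buy insurance if $\CE(\delta)>0$, and to decline it if $\CE(\delta)<0$.

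\begin{lemma}\label{lemRed}
For $\varphi$-balls, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\CE(\delta)$ is the same for $\cF=\cI$ and $\cF=\hI$.
\item If the insurer is risk-neutral, then $\CE=c_Y$ for a deductible $Y=(X-d)_+$ that does not depend on $\delta$.
\item There are finitely supported priors $Q_n$ such that, for all $Y\in\hI$ and $\delta\geq0$, the value of $c_Y(\delta)$ for the ball around $Q_n$ converges to its value for the ball around $Q$.
\end{enumerate}
\end{lemma}

\subsection{Worst-Case Priors}
A \emph{worst-case prior} for $f$ at radius $\delta$ is one that attains $\cE_\delta(f)$. When we work with $\varphi$-balls around a finitely supported $Q$, all functions are regarded as functions on the atoms of $Q$. A \emph{density} is then a function $h\geq0$ with $\E_Q[h]=1$.

\begin{lemma}\label{lemWC}
Consider $\varphi$-balls around a finitely supported $Q$, and fix a function $f$.
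\begin{enumerate}[label=(\alph*)]
\item For each $\sigma\geq0$ there is exactly one density of the form $h_\sigma=\psi(\sigma f-\eta)$ with $\eta\in\R$. It is continuous in $\sigma$, and it is the unique worst-case density for $f$ at the radius $D(\sigma):=\E_Q[\varphi(h_\sigma)]$.
\item If $\sigma<\sigma'$ and $h_\sigma\neq h_{\sigma'}$, then $D(\sigma)<D(\sigma')$.
\item If $0\leq\delta<\delta'$ and $\cE_{\delta'}(f)<\max f$, then $\delta=D(\sigma)$ and $\delta'=D(\sigma')$ for some $0\leq\sigma<\sigma'$, with $\sigma>0$ if $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemFOSD}
Consider Wasserstein balls, or $\varphi$-balls around a finitely supported $Q$. Let $f$ be continuous and strictly increasing, and let $\delta<\delta'$. There are worst-case priors $P$ and $P'$ for $f$, at the radii $\delta$ and $\delta'$, such that $P'$ first-order stochastically dominates $P$.
\end{lemma}

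\begin{remark}
If $t\mapsto f_t$ is Lipschitz in the supremum norm, then $t\mapsto\cE_\delta(f_t)$ is Lipschitz. At an interior point where both are differentiable, every worst-case prior $P$ for $f_t$ satisfies
\begin{equation}\label{eqEnv}
\frac{d}{dt}\cE_\delta(f_t)=\E_P[\dot f_t].
\end{equation}
Indeed, $s\mapsto\cE_\delta(f_s)-\E_P[f_s]$ is nonnegative and vanishes at $s=t$.
\end{remark}

%=====================================================================
\section{The Effect of a Larger Ambiguity Set}\label{secGeneral}

In this section the insurer may be risk-averse. The optimal indemnity can then change with $\delta$, but the feasible set does not. We therefore study $c_Y$ for a fixed $Y\in\hI$, and take the supremum over $Y$ at the end.

\subsection{A Lower Bound}

\begin{theorem}\label{thmBound}
Inequality \eqref{eqMain} holds in every market, for the $\varphi$-balls of any generator, and for Wasserstein balls with $\cF=\hI$. In particular, $\CE$ is nondecreasing for these balls if $u$ is linear.
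\end{theorem}

\begin{proof}
Fix $Y=I(X)\in\hI$ and $\delta<\delta'$. We show that
\begin{equation}\label{eqFixed}
\big(\Pi_0+c_Y(\delta')\big)\,u'(W_0-\Pi_0-M)\ \geq\ \big(\Pi_0+c_Y(\delta)\big)\,u'(W_0+c_Y(\delta)).
\end{equation}
For $\varphi$-balls we may assume that $Q$ is finitely supported, by Lemma~\ref{lemRed}(c).

Let $f:=\ell(X+\Pi_0)$ and $g:=\ell(X-Y+\Pi_0)$. Then $f$ is strictly increasing and $g$ is nondecreasing. For $x<x'$, the interval $[x-I(x),x'-I(x')]$ starts no later than $[x,x']$ and is no longer. Since $\ell$ is increasing and convex, $f-g$ is nondecreasing.

Apply \eqref{eqEnv} and Lemma~\ref{lemFOSD} to $f_t:=(1-t)g+tf$. For almost every $t\in(0,1)$,
\[
\frac{d}{dt}\cE_{\delta'}(f_t)=\E_{P'}[f-g]\geq\E_P[f-g]=\frac{d}{dt}\cE_\delta(f_t).
\]
Hence $\Delta(\delta):=\cE_\delta(f)-\cE_\delta(g)$ satisfies $\Delta(\delta')\geq\Delta(\delta)$.

By \eqref{eqc}, $\Delta(\delta)=\cE_\delta(\ell(X+\Pi_0))-\cE_\delta(\ell(X-c))$ with $c=c_Y(\delta)$. Since $\Pi_0+c\geq0$, convexity gives
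\[
(\Pi_0+c)\,\ell'(-c)\ \leq\ \ell(x+\Pi_0)-\ell(x-c)\ \leq\ (\Pi_0+c)\,\ell'(M+\Pi_0),\qquad x\in[0,M].
\]
The same bounds therefore hold for $\Delta(\delta)$. The lower bound at $\delta$ and the upper bound at $\delta'$ give \eqref{eqFixed}.

Finally, choose feasible $Y_n\in\hI$ with $c_{Y_n}(\delta)\to\CE(\delta)$, using Lemma~\ref{lemRed}(a) if $\cF=\cI$. Since $c_{Y_n}(\delta')\leq\CE(\delta')$, inequality \eqref{eqMain} follows.
\end{proof}

The proof locates the source of any fall. The utility value $\Delta$ of the indemnity never decreases with the radius. However, the worst-case prior also moves toward states in which money is more valuable, and this can lower the monetary equivalent of $\Delta$.

\subsection{Monotonicity}
To compare the two effects, we introduce the contract gradually and keep the DM with the smaller ball indifferent.

Consider $\varphi$-balls around a finitely supported $Q$, and fix $\delta<\delta'$. Let $(Y_t)_{t\in[0,1]}$ be a Lipschitz path in $\hI$ from $Y_0=0$ to $Y_1=Y$. As in \eqref{eqc}, there is a unique number $a(t)$ such that $Z_t:=X-Y_t+a(t)$ satisfies
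\[
\cE_\delta(\ell(Z_t))=\cE_\delta\big(\ell(X-c_Y(\delta))\big).
\]
We have $a(0)=-c_Y(\delta)$, $a(1)=\Pi_0$ and $|a(t)-a(s)|\leq\max|Y_t-Y_s|$. For almost every $t$, define
\[
G_t:=-\frac{d}{dt}\ell(Z_t)=\ell'(Z_t)\big(\dot Y_t-\dot a(t)\big).
\]

\begin{lemma}\label{lemPath}
Let $P_t$ and $P_t'$ be worst-case priors for $\ell(Z_t)$ at the radii $\delta$ and $\delta'$. Then $\E_{P_t}[G_t]=0$ for almost every $t$. If $\E_{P'_t}[G_t]\geq0$ for almost every $t$, then $c_Y(\delta')\geq c_Y(\delta)$.
\end{lemma}

\begin{proof}
The first claim is \eqref{eqEnv}. Under the hypothesis of the second, \eqref{eqEnv} shows that $\cE_{\delta'}(\ell(Z_t))$ is nonincreasing in $t$. Thus $\cE_{\delta'}(\ell(X-Y+\Pi_0))\leq\cE_{\delta'}(\ell(X-c_Y(\delta)))$, and \eqref{eqc} gives the result.
\end{proof}

\begin{theorem}\label{thmMono}
Consider $\varphi$-balls in any market, with or without the no-sabotage condition.
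\begin{enumerate}[label=(\alph*)]
\item For every generator, $\CE(\delta)\geq\CE(0)$ for all $\delta\geq0$.
\item If $\varphi=\varphi_\alpha$ for some $\alpha>0$, then $\CE$ is nondecreasing.
\item If $\varphi$ is prudent and has decreasing elasticity, then $\CE$ is nondecreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
The elasticity of $\varphi_\alpha'$ is $\alpha-1+1/\varphi'_\alpha(h)$, which decreases on $(1,\infty)$, and $\varphi_\alpha$ is prudent for $\alpha\leq2$. In (b), we may therefore assume that $\alpha>2$. By Lemma~\ref{lemRed}, it suffices to prove $c_Y(\delta')\geq c_Y(\delta)$ for $Y\in\hI$, finitely supported $Q$ and $\delta<\delta'$, where $\delta=0$ in (a).

\medskip\noindent\textbf{Step 1.} Let $f$ be strictly increasing with $\cE_{\delta'}(f)<\max f$. Let $h=h_\sigma$ and $h'=h_{\sigma'}$ be the densities of Lemma~\ref{lemWC}(c). We claim that
\begin{equation}\label{eqRatio}
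h'=rh\quad\text{for some $r\geq0$ such that $\max(r,1)$ is nondecreasing.}
\end{equation}

\noindent\emph{Case 1: $\delta=0$.} Then $h=1$, and $r=h'$ is nondecreasing.

\noindent\emph{Case 2: $\delta>0$ and $\varphi=\varphi_\alpha$ with $\alpha>2$.} There are constants $e$ and $e'$ with
\[
h^{\alpha-1}=(\alpha-1)\sigma(f-e)_+,\qquad (h')^{\alpha-1}=(\alpha-1)\sigma'(f-e')_+.
\]
Both densities have mean one and $\sigma<\sigma'$, so $e<e'$. Hence $h'$ vanishes where $h$ does, and $h'/h$ is nondecreasing on $\{f>e\}$. Put $r=0$ elsewhere.

\noindent\emph{Case 3: $\delta>0$ and $\varphi$ is as in (c).} Write $h=\psi(y)$ and $h'=\psi(y')$, where $y=\sigma f-\eta$ and $y'=\sigma'f-\eta'$. With $\theta:=\sigma'/\sigma>1$, there is a constant $z$ such that
\[
y'=z+\theta(y-z).
\]
Suppose that $z<0$. Then $y'>\theta y$, so $\theta y$ lies in the domain of $\psi$ and $\psi(y')\geq\psi(\theta y)$. This inequality is strict at the largest atom, where $y\geq0$. Prudence makes $\psi$ convex, so that $\psi(\theta y)-1\geq\theta(\psi(y)-1)$. Taking expectations gives $\E_Q[h']>1$, a contradiction. Hence $z\geq0$.

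On $\{y\leq z\}$ we have $h'\leq h$, so we can take $r\leq1$. On $\{y>z\}$,
\[
\log r=\Psi(\log y+w)-\Psi(\log y),\qquad w:=\log\frac{y'}{y}=\log\Big(\theta-(\theta-1)\frac{z}{y}\Big)>0.
\]
Since $z\geq0$, the increment $w$ is nondecreasing in $y$. Since $\Psi$ is increasing and convex, $r$ is nondecreasing and exceeds $1$ on $\{y>z\}$. This proves \eqref{eqRatio}.

\medskip\noindent\textbf{Step 2.} We apply Lemma~\ref{lemPath} to $Y_t=tY$. Fix $t<1$ with $\E_{P_t}[G_t]=0$, and drop the index $t$. The function $f=\ell(Z)$ is strictly increasing, and $G=\ell'(Z)(Y-\dot a)$. Hence $A:=\{G<0\}$ is a lower set of atoms, and $G_+$ is nondecreasing. We must show that $\E_{P'}[G]\geq0$.

If $\cE_{\delta'}(f)=\max f$, then $P'$ is concentrated on the largest atom, where $G\geq0$. Otherwise \eqref{eqRatio} applies, with $\E_P[r]=1$ and $\E_{P'}[G]=\E_P[rG]$.

Suppose first that $r\leq1$ on $A$. Since $\{r>1\}$ is an upper set, there is a constant $\gamma$ with $(r-1)(G_+-\gamma)\geq0$. Therefore
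\[
\E_P[rG]=\E_P[(r-1)G]\geq\E_P[(r-1)G_+]\geq\gamma\,\E_P[r-1]=0.
\]
Suppose next that $r_0:=\max_A r>1$. By \eqref{eqRatio}, $r\geq r_0$ outside $A$. Thus $(r-r_0)G\geq0$ everywhere, and $\E_P[rG]\geq r_0\E_P[G]=0$.
\end{proof}

\begin{remark}
Part (c) covers the reverse KL, Jeffreys and Jensen--Shannon divergences. Up to scale, their derivatives $\varphi'(h)$ are $1-1/h$, $\log h+1-1/h$ and $\log(2h/(1+h))$. Each is concave in $h$, and each is a positive concave function of $\log h$ for $h>1$.
\end{remark}

%=====================================================================
\section{The Case of a Risk-Neutral Insurer}\label{secNeutral}

Throughout this section the insurer is risk-neutral and the ambiguity sets are $\varphi$-balls. By Lemma~\ref{lemRed}(b), one deductible is optimal at all radii. The reversals below are thus not caused by a change of contract.

\subsection{Small Premiums}
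Let $Q$ be finitely supported with largest atom $M$. For a density $h$, put
\begin{equation}\label{eqm}
m(h):=\frac{h(M)\,\ell'(M)}{\E_Q[h\,\ell'(X)]}.
\end{equation}

\begin{lemma}\label{lemSmall}
Let $h$ be a positive density such that $\varphi'(h)$ is an affine function of $\ell(X)$ with positive slope, and let $\delta=\E_Q[\varphi(h)]$. Then
\[
\lim_{\Pi_0\downarrow0}\frac{K(\delta)}{\Pi_0}=\frac{m(h)}{1+\rho}.
\]
Let $h'$ be a second such density, with a larger slope and with radius $\delta'$. If $m(h')<m(h)$, then $0<\delta<\delta'$, and $\CE(\delta)>0>\CE(\delta')$ for some $\rho>0$ and all sufficiently small $\Pi_0>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemWC}(a), $h$ is the unique worst-case density for $\ell(X)$. The finite-dimensional support function $\cE_\delta$ is therefore differentiable at $\ell(X)$, with derivative $g\mapsto\E_Q[hg]$. Uniformly over feasible $Y$, both $c_Y(\delta)$ and the values of $Y$ on the atoms are $O(\Pi_0)$. Expanding \eqref{eqc} gives, uniformly in $Y$,
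\[
\big(\Pi_0+c_Y(\delta)\big)\,\E_Q[h\,\ell'(X)]=\E_Q[h\,\ell'(X)Y]+o(\Pi_0).
\]
Since $h\,\ell'(X)$ is nondecreasing, the expectation on the right is at most $h(M)\ell'(M)\Pi_0/(1+\rho)$. For small $\Pi_0$, equality holds for the deductible that exhausts the budget, because it pays only on the atom $M$. This proves the limit.

In the second claim, $h$ is not constant and $h\neq h'$, so $0<\delta<\delta'$ by Lemma~\ref{lemWC}(b). Since $m(h')\geq1$, we can choose $\rho>0$ with $m(h')<1+\rho<m(h)$. Then $K(\delta)>\Pi_0>K(\delta')$ for small $\Pi_0$.
\end{proof}

\subsection{Necessity of Decreasing Elasticity}

\begin{theorem}\label{thmNec}
Let $\varphi$ be a generator that does not have decreasing elasticity. Fix $W_0$ and any $u$ with $\lim_{x\to-\infty}u'(x)=+\infty$. Then there are $M$, a three-point prior $Q$, a loading $\rho>0$, a premium $\Pi_0>0$ and radii $0<\delta<\delta'$ such that
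\[
\CE(\delta)>0>\CE(\delta').
\]
The data can be chosen so that $\delta'$ is arbitrarily small.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We construct weights $(q_0,q_1,q_2)$ and positive densities $h=(h_0,h_1,h_2)$ and $h'$ such that, for some $\theta>1$ and $b\in\R$,
\begin{equation}\label{eqTriple}
h_0<h_1<h_2,\qquad \varphi'(h')=\theta\varphi'(h)+b,\qquad \frac{h_1'}{h_2'}>\frac{h_1}{h_2}.
\end{equation}
The continuous function $\Psi$ in \eqref{eqPsi} is not convex, and hence not midpoint convex. There are thus $y>0$ and $\theta>1$, with $\theta^2y<\varphi'(\infty)$, such that
\begin{equation}\label{eqMid}
\psi(\theta y)^2>\psi(y)\,\psi(\theta^2y).
\end{equation}
Take the weights $(1-2q,q,q)$ with $q$ small. Put $h_1=\psi(y)$ and $h_2=\psi(\theta y)$, and choose $h_0$ so that $h$ has mean one. Then $h_0\to1$ as $q\downarrow0$.

For fixed $b$ near $0$, the mean of $\psi(\theta\varphi'(h)+b)$ tends to $\psi(b)$. By the intermediate value theorem, there are numbers $b(q)\to0$ for which $h':=\psi(\theta\varphi'(h)+b(q))$ is a density. We have $h'\to(1,\psi(\theta y),\psi(\theta^2y))$, so \eqref{eqMid} gives \eqref{eqTriple} for small $q$. The divergences of $h$ and $h'$ both tend to $0$. Fix a small $q$.

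\medskip\noindent\textbf{Step 2.} Given \eqref{eqTriple} and any $x_1>0$, choose $M>x_1$ with
\[
\frac{\ell(M)-\ell(0)}{\ell(x_1)-\ell(0)}=\frac{\varphi'(h_2)-\varphi'(h_0)}{\varphi'(h_1)-\varphi'(h_0)}.
\]
Let $Q$ put the three weights on $0$, $x_1$ and $M$. Then $\varphi'(h)$ and $\varphi'(h')$ are increasing affine functions of $\ell(X)$, and the second has the larger slope. By \eqref{eqm},
\[
\frac1{m(h)}=q_2+\frac{\ell'(x_1)}{\ell'(M)}\left(q_1\frac{h_1}{h_2}+q_0\frac{h_0}{h_2}\cdot\frac{\ell'(0)}{\ell'(x_1)}\right),
\]
and likewise for $h'$. As $x_1\to\infty$, the densities do not change and $\ell'(0)/\ell'(x_1)\to0$. Hence $m(h')<m(h)$ for large $x_1$, and Lemma~\ref{lemSmall} applies.
\end{proof}

\begin{corollary}\label{corChar}
Fix $u$ with $\lim_{x\to-\infty}u'(x)=+\infty$. Call a generator \emph{monotone} if $\CE$ is nondecreasing in every market with this $u$, whether the insurer is risk-neutral or not.
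\begin{enumerate}[label=(\alph*)]
\item A prudent generator is monotone if and only if it has decreasing elasticity.
\item Let $1\leq\alpha_1<\dots<\alpha_n$ and $w_1,\dots,w_n>0$. Then $\sum_iw_i\varphi_{\alpha_i}$ is monotone if and only if $n=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems~\ref{thmMono} and~\ref{thmNec}, it remains to show that the sum in (b) does not have decreasing elasticity when $n\geq2$. Put $\beta_i:=\alpha_i-1$, $F_i(t):=\varphi'_{\alpha_i}(e^t)$ and $F:=\sum_iw_iF_i$. We have $F_i'=1+\beta_iF_i$. As $t\to\infty$, each $F_i$ tends to infinity and $F'/F\to\beta_n$. If $F'/F$ were nonincreasing, then $F'\geq\beta_nF$ on $(0,\infty)$. However,
\[
F'-\beta_nF=\sum_iw_i-\sum_{i<n}w_i(\beta_n-\beta_i)F_i\longrightarrow-\infty.\qedhere
\]
\end{proof}

\begin{remark}
Prudence cannot be dropped from (a). Take a generator with $\varphi'(h)=h-1$ for $h\geq1$, $\varphi'(5/6)=-2$ and $\varphi'(1/2)=-5/2$. It has decreasing elasticity. For the weights $(\frac9{10},\frac1{20},\frac1{20})$, the densities $h=(\frac56,2,3)$ and $h'=(\frac12,\frac92,\frac{13}2)$ satisfy \eqref{eqTriple} with $\theta=2$ and $b=\frac32$. Step 2 above then produces a reversal.
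\end{remark}

\subsection{An Exact Criterion for All Generators}
For $z\in\R$, $g>0$ and $0<a<1<b$, define
\[
s_z(g):=\frac{\varphi'(g)-z}{g\,\varphi''(g)},\qquad
z(a,b):=\frac{(b-1)\varphi''(b)\varphi'(a)+(1-a)\varphi''(a)\varphi'(b)}{(b-1)\varphi''(b)+(1-a)\varphi''(a)}.
\]
These quantities describe the growth rate of a worst-case density. Consider an open interval of values $\sigma>0$ on which the support of $h_\sigma$ is constant. There, $\eta$ is differentiable in $\sigma$ by the implicit function theorem. Differentiating $\varphi'(h_\sigma)=\sigma f-\eta$ on the support, and then $\E_Q[h_\sigma]=1$, we obtain with $z:=\sigma\dot\eta-\eta$ that
\begin{equation}\label{eqGrowth}
\frac{d}{d\sigma}\log h_\sigma=\frac{s_z(h_\sigma)}{\sigma},\qquad
\E_Q\left[\frac{\varphi'(h_\sigma)-z}{\varphi''(h_\sigma)}\,;\ h_\sigma>0\right]=0.
\end{equation}
The second equation determines $z$. It gives $z=z(a,b)$ when $h_\sigma$ takes only the values $a$ and $b$.

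\begin{theorem}\label{thmExact}
Let $\varphi$ be any generator. Then $\CE$ is nondecreasing in every market with a risk-neutral insurer if and only if
\begin{equation}\label{eqT}
s_{z(a,b)}(g)\leq s_{z(a,b)}(H)\qquad\text{whenever }0<a<1<b\leq H\text{ and }0<g\leq H.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} By Lemma~\ref{lemRed} and the proof of Theorem~\ref{thmMono}(a), it suffices to show that $c_Y(\delta')\geq c_Y(\delta)$ for $Y=(X-d)_+$, finitely supported $Q$ and $0<\delta<\delta'$. We apply Lemma~\ref{lemPath} to $Y_t=(X-d_t)_+$, where $d_t=M-t(M-d)$. We may assume that $d<M$.

Fix $t$ such that $d_t$ is not an atom and $\E_{P_t}[G_t]=0$. Let $T$ be the set of atoms above $d_t$, so that $\dot Y_t=(M-d)\mathbf{1}_T$. If $T$ is empty, then $G_t=0$. Otherwise $T$ is the set on which $f:=\ell(Z_t)$ is maximal. Moreover $0\leq\dot a(t)\leq M-d$, so $G_t\geq0$ on $T$ and $G_t\leq0$ outside $T$. If $\cE_{\delta'}(f)=\max f$, then $P_t'(T)=1$ and $\E_{P'_t}[G_t]\geq0$.

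In the remaining case, let $0<\sigma<\sigma'$ be as in Lemma~\ref{lemWC}(c). Let $r$ be the constant value of $h_{\sigma'}/h_\sigma$ on $T$. It suffices to prove that
\begin{equation}\label{eqTop}
h_{\sigma'}\leq r\,h_\sigma,
\end{equation}
since then $\E_Q[h_{\sigma'}G_t]\geq r\,\E_Q[h_\sigma G_t]=0$.

The support of $h_\tau$ is nonincreasing in $\tau$. Indeed, suppose that $\tau<\tau'$ and $h_\tau(x)=0<h_{\tau'}(x)$. The argument of $\psi$ has then increased wherever $f\geq f(x)$, and $h_\tau=0$ elsewhere. This contradicts the equality of the means. Thus \eqref{eqGrowth} holds at all but finitely many $\tau\in[\sigma,\sigma']$. By continuity of $h_\tau$, inequality \eqref{eqTop} follows by integration once we show that, at these $\tau$,
\begin{equation}\label{eqs}
s_z(g)\leq s_z(H)\quad\text{for every positive value $g$ of $h_\tau$, where }H:=\max h_\tau>1.
\end{equation}

Let $z_*:=\inf\{z(a,b):0<a<1<b\leq H\}$. Since $z(a,b)\leq\varphi'(b)$, we have $z_*\leq0$. We claim that $z\geq z_*$, and we may assume that $z_*$ is finite. Put $\Gamma:=(\varphi'-z_*)/\varphi''$ on $(0,H]$, and $\Gamma(0):=0$. Then $\Gamma\geq0$ on $[1,H]$. Together with the definition of $z_*$, this shows that $\Gamma$ has nonnegative expectation under every mean-one law on $[0,H]$ with at most two atoms. The law of $h_\tau$ is a mixture of such laws. Hence $\E_Q[\Gamma(h_\tau)]\geq0$, and \eqref{eqGrowth} gives $z\geq z_*$.

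By \eqref{eqGrowth} we also have $z\leq\varphi'(H)$, so \eqref{eqs} is clear if $\varphi'(g)\leq z$. Otherwise it reads
\[
\frac{\varphi'(H)-z}{\varphi'(g)-z}\geq\frac{H\varphi''(H)}{g\,\varphi''(g)}.
\]
The left side is continuous and nondecreasing in $z$ on $(-\infty,\varphi'(g))$. By \eqref{eqT}, the inequality holds along a sequence $z(a_k,b_k)\to z_*$. It therefore holds at $z$.

\medskip\noindent\textbf{Necessity.} Suppose that \eqref{eqT} fails at $(a,b,g,H)$, and put $z=z(a,b)$. Since $\varphi'(a)<z<\varphi'(b)$, we have $s_z(g)>s_z(H)>0$, and so $a<g<H$. Among the distinct values of $b$, $g$ and $H$, two consecutive ones $g_1<g_2$ satisfy $s_z(g_1)>s_z(g_2)$. At most one of these values is below $b$, so $g_2\geq b$. Thus $g_1$ and $g_2$ are the two largest elements of $\{a,b,g_1,g_2\}$.

Start from the mean-one law on $\{a,b\}$. Add small masses at $g_1$ and $g_2$, and adjust the masses at $a$ and $b$ so that the total mass and the mean remain one. This gives positive weights $q_0,\dots,q_n$ and a density $h_0<\dots<h_n$, with $h_{n-1}=g_1$ and $h_n=g_2$. Put $f_i:=\varphi'(h_i)$, so that $h$ is the density of Lemma~\ref{lemWC}(a) for $\sigma=1$. If the added masses are small, the constant in \eqref{eqGrowth} is close to $z(a,b)$. Hence, for $\sigma$ slightly larger than $1$, the density $h':=h_\sigma$ is positive and
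\[
h'_{n-1}/h'_n>h_{n-1}/h_n.
\]

Let $w_{n-1}=w_n=1$, and let $w_i=\omega\in(0,1)$ for $i\leq n-2$. Define the losses by
\[
x_0:=0,\qquad x_{i+1}:=x_i+\frac{2(f_{i+1}-f_i)}{w_i+w_{i+1}},\qquad M:=x_n,
\]
and let $Q(\{x_i\})=q_i$. Let $\ell'$ interpolate the points $(x_i,w_i)$ linearly and be constant outside $[0,M]$, and put $\ell(0)=f_0$. Then $\ell(x_i)=f_i$, and the corresponding $u$ satisfies Assumption~\ref{ass}. We have $1/m(h)=\sum_iq_iw_ih_i/h_n$, and likewise for $h'$. Hence $m(h')<m(h)$ for small $\omega$, and Lemma~\ref{lemSmall} gives a reversal.
\end{proof}

%=====================================================================
\section{Examples}\label{secExamples}

The insurer is risk-neutral in both examples. The first shows that Theorem~\ref{thmBound} is sharp. The second shows that even Theorem~\ref{thmMono}(a) fails for Wasserstein balls.

\subsection{A Perturbed Kullback--Leibler Ambiguity Set}

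\begin{theorem}\label{thmSharp}
Fix any $u$, $W_0$, $M>0$ and $\rho\geq0$. There is a sequence of generators of the form $\varphi_1+\varepsilon\varphi_2$, three-point priors $Q$, premiums $\Pi_0$ and radii $\delta<\delta'$, along which $\varepsilon$, $\Pi_0$ and $\CE(\delta)$ tend to $0$ and
\[
\frac{K(\delta')}{K(\delta)}\longrightarrow\frac{u'(W_0)}{u'(W_0-M)}.
\]
In particular, the ratio of the two sides of \eqref{eqMain} tends to $1$.
\end{theorem}

The function $\psi$ of this generator is approximately exponential up to height $1/\varepsilon$, and approximately linear afterwards. We place a loss that falls below the deductible in the exponential range, and the covered loss in the linear range. A larger ball then makes the first loss almost certain, while it changes the probability of the second by a factor close to one.

\begin{proof}
Let $\varphi=\varphi_1+\varepsilon\varphi_2$, so that
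\[
\varphi(h)=h\log h-h+1+\tfrac{\varepsilon}{2}(h-1)^2,\qquad \varphi'(h)=\log h+\varepsilon(h-1).
\]
Fix $x_1\in(0,M)$, and let $Q$ put the masses $1-\varepsilon-\varepsilon^2$, $\varepsilon$ and $\varepsilon^2$ on $0$, $x_1$ and $M$. Put
\[
L:=\log\frac1\varepsilon,\qquad \zeta:=\frac{\ell(M)-\ell(0)}{\ell(x_1)-\ell(0)}>1.
\]

Fix $p\in(0,1)$ and set $h_1:=p/\varepsilon$. For $h_0\in[(1-p)/2,1]$, define $h_2$ by
\begin{equation}\label{eqh2}
\varphi'(h_2)-\varphi'(h_0)=\zeta\big(\varphi'(h_1)-\varphi'(h_0)\big).
\end{equation}
As $\varepsilon\downarrow0$, we have $\varphi'(h_0)=O(1)$ and $\varphi'(h_1)=L+O(1)$, uniformly in $h_0$. Therefore
\[
\varepsilon h_2+\log(\varepsilon h_2)=(\zeta-1)L+O(1),\qquad\text{and so}\qquad h_2=(1+o(1))\,\frac{(\zeta-1)L}{\varepsilon}.
\]
The leading term of $h_2$ does not depend on $p$.

The $Q$-mean of $(h_0,h_1,h_2)$ is continuous in $h_0$ and converges uniformly to $h_0+p$. For small $\varepsilon$, we can thus choose $h_0=1-p+o(1)$ so that $h^p:=(h_0,h_1,h_2)$ is a density. The corresponding prior converges to $(1-p,p,0)$. By \eqref{eqh2}, $\varphi'(h^p)$ is an affine function of $\ell(X)$ with positive slope. The three atoms contribute $O(1)$, $pL+O(1)$ and $O(\varepsilon L^2)$ to the divergence. Hence
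\[
\delta_p:=\E_Q[\varphi(h^p)]=pL+O(1),\qquad
m(h^p)=(1+o(1))\,\frac{(\zeta-1)L}{\varepsilon}\cdot\frac{\ell'(M)}{(1-p)\ell'(0)+p\,\ell'(x_1)}.
\]

Let $0<p<p'<1$. Then $\delta_p<\delta_{p'}$ for small $\varepsilon$, and Lemma~\ref{lemSmall} gives
\[
\lim_{\varepsilon\downarrow0}\ \lim_{\Pi_0\downarrow0}\frac{K(\delta_{p'})}{K(\delta_p)}=\frac{(1-p)\ell'(0)+p\,\ell'(x_1)}{(1-p')\ell'(0)+p'\ell'(x_1)}.
\]
In the inner limit, $\CE(\delta_p)\to0$. As $p\downarrow0$, $p'\uparrow1$ and $x_1\uparrow M$, the right side tends to $\ell'(0)/\ell'(M)=u'(W_0)/u'(W_0-M)$. A diagonal sequence completes the proof.
\end{proof}

For exponential utility with risk aversion $\gamma$, the limiting factor is $e^{-\gamma M}$. The radii in this construction are large, unlike those in Theorem~\ref{thmNec}.

\subsection{A Wasserstein Ambiguity Set}

\begin{proposition}\label{propW}
Consider Wasserstein balls with $\cF=\hI$. Fix a strictly concave $u$ and any $W_0$, $M>0$ and $\rho\geq0$. There are a three-point prior $Q$ and a premium $\Pi_0$ such that $\CE(\delta)<\CE(0)$ for all sufficiently small $\delta>0$.
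\end{proposition}

\begin{proof}
Let $d:=M/3$ and $q\in(0,1/2)$. Let $Q$ put the masses $q$, $q$ and $1-2q$ on $0$, $d$ and $M$. Put $\Pi_0:=(1+\rho)\E_Q[(X-d)_+]$ and $g(x):=\ell(x+\Pi_0)$. A retention $R=X-Y$ with $Y\in\hI$ is feasible exactly when $\E_Q[R]\geq(1-q)d$.

Let $J(\delta)$ be the minimum of $\cE_\delta(g(R))$ over feasible retentions. By the Arzel\`a--Ascoli theorem, it is attained at some $R_\delta$. Since $R(0)=0$ and $g$ is strictly convex and increasing, Jensen's inequality shows that the minimizers at $\delta=0$ are those with $R(d)=R(M)=d$. Moreover,
\[
\E_Q[g(R_\delta)]\leq J(\delta)\leq\cE_\delta\big(g(\min(X,d))\big)\leq J(0)+\delta g'(d).
\]
Every cluster point of $R_\delta$ as $\delta\downarrow0$ is thus a minimizer at $\delta=0$, and so $R_\delta(d)\to d$. For $\delta\leq qd$, the prior obtained from $Q$ by moving mass $\delta/d$ from $0$ to $d$ lies in the ball. Since $\E_Q[g(R_\delta)]\geq J(0)$, we obtain
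\begin{equation}\label{eqWins}
J(\delta)\geq J(0)+\delta\,(s_1+o(1)),\qquad s_1:=\frac{g(d)-g(0)}{d}.
\end{equation}

Now let $k:=K(0)$, so that $\E_Q[g(X-k)]=J(0)$. The convex function $g(x-k)$ lies below its linear interpolation at $0$, $d$ and $M$, and the two agree $Q$-almost surely. The Lipschitz constant of the interpolation is its last slope. Hence
\begin{equation}\label{eqWunins}
\cE_\delta(g(X-k))\leq J(0)+\delta s_2,\qquad s_2:=\frac{g(M-k)-g(d-k)}{2d}.
\end{equation}

As $q\downarrow0$, the function $g$ converges locally uniformly to a translate $g_0$ of $\ell$. Every limit point $k_0$ of $k\in[0,M]$ satisfies $g_0(M-k_0)=g_0(d)$, so $k\to2d$. By strict convexity,
\[
\lim_{q\downarrow0}s_2=\frac{g_0(d)-g_0(-d)}{2d}<\frac{g_0(d)-g_0(0)}{d}=\lim_{q\downarrow0}s_1.
\]
Fix $q$ with $s_2<s_1$. For small $\delta>0$, inequalities \eqref{eqWins} and \eqref{eqWunins} give
\[
\cE_\delta(g(X-k))<J(\delta)=\cE_\delta\big(g(X-K(\delta))\big).
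\]
Hence $K(\delta)<k=K(0)$.
\end{proof}

%=====================================================================
\section{Conclusion}\label{secConclusion}

The numerical finding of \cite{BBG}, that a larger R\'enyi ball raises the willingness-to-pay for optimal insurance, holds in the weak sense in every market considered here. It is not a general consequence of MEU preferences. For R\'enyi generators of orders at least one, adding any positive multiple of a second one allows counterexamples, and so do Wasserstein balls. What remains true for all of these balls is inequality \eqref{eqMain}, and its factor is the best possible for divergence balls.

Two questions are not settled by our results. For generators that are not prudent, we do not know whether \eqref{eqT} remains sufficient when the insurer is risk-averse. For Wasserstein balls, we do not know whether optimal contracts can approach the factor in \eqref{eqMain}.

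%=====================================================================
\appendix
\section{Proofs of the Lemmas in Section~\ref{secSetup}}\label{appA}

\begin{proof}[Proof of Lemma~\ref{lemRed}]
We first show that $\cE_\delta(\ell(Z))\leq\cE_\delta(\ell(Z'))$ whenever $Z$ and $Z'$ are bounded and $Z$ is smaller than $Z'$ in the increasing convex order under $Q$. By Jensen's inequality, conditioning a density on $Z$ does not increase its divergence. It thus suffices to consider densities $h(Z)$, and $\cE_\delta(\ell(Z))$ depends only on the law of $Z$. By Strassen's theorem \cite{Strassen}, the two laws admit a coupling with $Z\leq\E[Z'\mid Z]$. Under this coupling,
\[
\E[h(Z)\ell(Z)]\leq\E[h(Z)\ell(Z')]=\E\big[\E[h(Z)\mid Z']\,\ell(Z')\big].
\]
The density $\E[h(Z)\mid Z']$ has no larger divergence than $h(Z)$, which proves the claim.

(a) Let $Y\in\cI$ be feasible. The comonotone improvement theorem \cite{LM,LR} gives a nondecreasing $1$-Lipschitz function $I$ such that $I(X)$ and $X-I(X)$ are smaller than $Y$ and $X-Y$ in the convex order under $Q$. Both are then nonnegative $Q$-almost surely. Thus $\hat Y:=\min(X,I(X)_+)\in\hI$ equals $I(X)$ almost surely. It is feasible because $v$ is concave, and $c_{\hat Y}\geq c_Y$ by the claim.

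(b) Choose $d\in[0,M]$ with $\E_Q[(X-d)_+]=\min\{\E_Q[X],\Pi_0/(1+\rho)\}$. We use the stochastic dominance form of Arrow's theorem \cite{GSch}. For a feasible retention $R=X-Y$ and $t<d$,
\[
\E_Q[(R-t)_+]=\E_Q[R]-\E_Q[\min(R,t)]\geq\E_Q[\min(X,d)]-\E_Q[\min(X,t)].
\]
The right side equals $\E_Q[(\min(X,d)-t)_+]$, and this expectation vanishes for $t\geq d$. Hence $\min(X,d)$ is smaller than $R$ in the increasing convex order, and the claim applies.

(c) Let $Q_n$ be the law of $X_n:=\lfloor nX\rfloor/n$ under $Q$. By conditioning on $X_n$, the worst-case expectation of a continuous $f$ over the ball around $Q_n$ equals $\cE_\delta(f(X_n))$. This converges to $\cE_\delta(f(X))$. Both sides of \eqref{eqc} therefore converge for each $c$. The limit of the left side is strictly decreasing in $c$, so the solutions converge.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemWC}]
(a) The function $h\mapsto\sigma\E_Q[hf]-\E_Q[\varphi(h)]$ is upper semicontinuous on the compact set of densities, and strictly concave where it is finite. It has a unique maximizer $h_\sigma$, which is continuous in $\sigma$ by compactness and uniqueness. The necessary and sufficient first-order conditions require, for some $\eta$, that $\varphi'(h)=\sigma f-\eta$ where $h>0$ and $\varphi'(0+)\geq\sigma f-\eta$ where $h=0$. They say exactly that $h=\psi(\sigma f-\eta)$.

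If $\sigma>0$, every other density with divergence at most $D(\sigma)$ has a strictly smaller value of $\E_Q[hf]$. If $\sigma=0$, then $h_\sigma=1$, and the ball of radius $0$ is $\{Q\}$.

(b) Put $\Delta:=\E_Q[(h_{\sigma'}-h_\sigma)f]$. Uniqueness of the two maximizers gives
\[
\sigma\Delta<D(\sigma')-D(\sigma)<\sigma'\Delta.
\]
Hence $\Delta>0$ and $D(\sigma')>D(\sigma)$.

(c) The density $1$ satisfies the constraint at radius $\delta'$ strictly, so the constraint has a Lagrange multiplier $\lambda\geq0$. If $\lambda=0$, then $\cE_{\delta'}(f)=\max f$, which is excluded. Hence the constraint binds, and the maximizer is $h_{\sigma'}$ with $\sigma'=1/\lambda$. The same argument applies to $\delta$ if $\delta>0$. If $\delta=0$, take $\sigma=0$. Since $D$ is nondecreasing by (b), we have $\sigma<\sigma'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemFOSD}]
Consider first $\varphi$-balls. If $\cE_{\delta'}(f)=\max f$, then $P'$ is concentrated on the largest atom. Otherwise Lemma~\ref{lemWC}(c) applies. The difference between the arguments of $\psi$ in $h_{\sigma'}$ and $h_\sigma$ is increasing. Thus $h_{\sigma'}-h_\sigma$ is nonpositive on a lower set and nonnegative on its complement. It has mean zero, and stochastic dominance follows.

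Consider next Wasserstein balls. Worst-case priors $P$ and $P'$ exist by weak compactness. Replace the survival function of each by its maximum with that of $Q$. This does not increase the distance to $Q$ or decrease the expectation of $f$. We may therefore assume that both priors dominate $Q$. The distance from $Q$ to a prior that dominates it is the difference of their means.

If $\E_{P'}[X]\leq\E_P[X]$, then $P'$ is a worst-case prior at both radii. Otherwise, let the survival functions of $P_-$ and $P_+$ be the minimum and the maximum of those of $P$ and $P'$. Then $P_-+P_+=P+P'$, and
\[
\E_{P_-}[X]\leq\E_P[X]<\tfrac12\big(\E_{P_-}[X]+\E_{P_+}[X]\big).
\]
Choose $\beta\in(\frac12,1]$ such that $\tilde P:=\beta P_-+(1-\beta)P_+$ has the same mean as $P$. Then $\tilde P':=(1-\beta)P_-+\beta P_+$ has the same mean as $P'$. Both dominate $Q$, so they lie in the balls of radii $\delta$ and $\delta'$, respectively. Since $\tilde P+\tilde P'=P+P'$, both are worst-case priors. Finally, $\tilde P'-\tilde P=(2\beta-1)(P_+-P_-)$, so $\tilde P'$ dominates $\tilde P$.
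\end{proof}

%=====================================================================
\end{document}
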